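\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Adjoint Proof of Stability and of a Corrected Time Bound for Sweep Coverage with Workload Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits Zhai's distributed sweep coverage algorithm with workload memory, for a continuous workload density lying between two positive constants. We weight the workloads by a solution of the adjoint equation, so that all transfers between agents cancel. Input-to-state stability during the partition then follows in a few lines. So does a bound on the excess of the sweep time over the optimum, provided that the partition bars stay in order inside the region and sweeping never overtakes partitioning. For partition speeds $v\leq1/2$ we recover the time bound exactly as stated in Zhai's arXiv paper. For arbitrary $v>0$ we prove it with its forcing term multiplied by $2v$. An explicit example shows that no smaller multiplier works, so the stated bound is false in general for each $v>1/2$.
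\end{abstract}

\section{Introduction}

A team of mobile agents can finish a spatial task quickly only if the work is shared evenly. Coverage control therefore often proceeds by dividing the environment among the agents, for instance into Voronoi cells \cite{cortes}. In sweep coverage of an uncertain region, the division has to be made while the workload is still being discovered.

Zhai and Hong \cite{zh13} treat this problem one strip at a time. Zhai \cite{zhai17} dispenses with the strips: partition bars advance through the region and are steered by the workloads accumulated behind them. The two main results of \cite{zhai17} are input-to-state stability (Theorem 3.1 there) and a bound on the sweep time error (Theorem 3.2 there). Their proof uses four lemmas and a nonlinear differential inequality for an energy function. The algorithm also appears in the journal version \cite{zxc19} and the monograph \cite{book}, and related stability results for rotating bars are given in \cite{zf22,fz26}. We have not compared constants or proofs with \cite{zxc19,book}; our numbering and our correction refer to the arXiv text \cite{zhai17}.

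The closest general theory is that of dynamic average consensus, surveyed in \cite{tutorial}. In particular, Kia, Cort\'es and Mart\'inez \cite[Theorem 4.1]{kia} bound a tracking error by an exponentially weighted integral of the input, using a change of coordinates and a transition matrix. Our basic estimate has the same shape. The tool we use, pairing a linear equation with its adjoint, is the classical dual form of variation of constants \cite[Chapter 3]{cl}. Adjoint dynamics are also familiar in consensus theory \cite{nedic}. We claim no novelty for the tool, and no result of these works is needed below. The contributions are the following.
\begin{enumerate}
\item We derive stability and the time bound from one linear identity, without any of the four lemmas of \cite{zhai17}. As in that paper, the time bound requires ordered bars and sweeping that lags the partition.
\item Our time bound has at least twice the stated decay exponent and does not involve the slopes of the boundary. It implies the bound of \cite{zhai17} for $v\leq 1/2$, and the same bound with a missing factor $2v$ restored for every $v>0$.
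\item We show that this factor cannot be reduced, for any speed and any number $n\geq2$ of agents.
\end{enumerate}

Section \ref{sec:prob} describes the model and Section \ref{sec:result} contains the proofs. Section \ref{sec:ex} gives the example, and Section \ref{sec:con} concludes.

\section{Problem Formulation}\label{sec:prob}

The model is that of \cite{zhai17}. A team of $n\geq2$ agents must sweep
$$
\Omega=\{(x,y):0\leq y\leq l,\ g_a(y)\leq x\leq g_b(y)\},
$$
where $g_a<g_b$ are continuously differentiable. Write $W=g_b-g_a$ for the width.

\begin{assum}\label{as:rho}
The workload density $\rho$ is continuous, and $0<\underline{\rho}\leq\rho\leq\bar{\rho}$ on $\Omega$.
\end{assum}

Fix a bar length $\epsilon\in(0,l)$, a speed $v>0$ and a gain $\kappa>0$. The partition lasts until $T_p=(l-\epsilon)/v$. At time $t\in[0,T_p]$, bar $i$ is the segment $\{x_i(t)\}\times[vt,vt+\epsilon]$, and it moves according to
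\begin{equation}\label{sys}
\dot{x}_i=u_i=\kappa(m_{i+1}-m_i),\qquad 1\leq i\leq n-1.
\end{equation}
The bar and the trail of its lower end form the curve $x=b_i(y,t):=x_i(\min\{y/v,t\})$. With $b_0=g_a$ and $b_n=g_b$, the workload assigned so far to agent $i$ is
\begin{equation}\label{mass}
m_i(t)=\int_0^{vt+\epsilon}\int_{b_{i-1}(y,t)}^{b_i(y,t)}\rho(x,y)\,dx\,dy,\qquad 1\leq i\leq n.
\end{equation}
To give (\ref{mass}) a meaning for all bar positions, extend $\rho$ horizontally by its boundary values and read the inner integral with its orientation. Then $m(t)=(m_1,\dots,m_n)^T$ is uniformly Lipschitz in $x|_{[0,t]}$ for the supremum norm. Hence Picard iteration gives a unique $C^1$ solution of (\ref{sys}) on $[0,T_p]$ from any initial positions.

Every agent sweeps at rate $\sigma>0$. The next assumption is used only for the time bound.

\begin{assum}\label{as:run}
For $0\leq t\leq T_p$:
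\begin{enumerate}
\item[(a)] $b_0\leq b_1\leq\dots\leq b_n$ for $0\leq y\leq vt+\epsilon$;
\item[(b)] $\sigma t\leq m_i(t)$ for every $i$.
\end{enumerate}
\end{assum}

Part (a) says that the curves really do divide the region into subregions. It is implicit in \cite{zhai17}, whose Lemma 3.2 needs nonnegative entries and is applied to the workloads per unit height between consecutive bars. Part (b) is the hypothesis in \cite[Remark 3.3]{zhai17}, and says that no agent waits for work.

Let $\one$ be the all-ones vector, and put $\bar{m}=\frac1n\sum_im_i$ and $z=m-\bar{m}\one$. Under Assumption \ref{as:run} the sweep ends at $T=\max_im_i(T_p)/\sigma$, whereas the optimal time is $T^*=\bar{m}(T_p)/\sigma$. Thus
\begin{equation}\label{dT}
\Delta T=T-T^*=\frac1\sigma\max_iz_i(T_p).
\end{equation}

Stability concerns the imbalance $z$ while the bars are moving. We use the standard comparison classes $\mathcal{K}$ and $\mathcal{KL}$ \cite{khalil}. Only the functions $\alpha(r)=Cr$ in $\mathcal{K}$ and $\beta(r,s)=re^{-\gamma s}$ in $\mathcal{KL}$, with $C,\gamma>0$, will occur. Norms without a subscript are Euclidean.

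\begin{defn}
System (\ref{sys}) is input-to-state stable with respect to a signal $f$ if there are $\beta\in\mathcal{KL}$ and $\alpha\in\mathcal{K}$, independent of $T_p$ and of the initial positions, such that
$$
\|z(t)\|\leq\beta(\|z(t_0)\|,t-t_0)+\alpha\Big(\sup_{t_0\leq\tau\leq t}\|f(\tau)\|\Big),\qquad 0\leq t_0\leq t\leq T_p.
$$
\end{defn}

The choice in \cite{zhai17} is $f=u$. We treat both that choice and the inflow of newly discovered work.

\section{Main Results}\label{sec:result}

The energy function of \cite{zhai17} is $H=\|z\|^2$. Our estimates involve the constants
$$
c=\sqrt{\frac{n-1}{n}},\qquad
\lambda=\min_{p\perp\one,\ \|p\|=1}\ \sum_{i=1}^{n-1}(p_{i+1}-p_i)^2,\qquad
\gamma=\kappa\underline{\rho}\epsilon\lambda.
$$
Here $\lambda>0$ by compactness, because the sum vanishes only on constant vectors. If $e_i$ is a coordinate vector, then $\|e_i-\one/n\|=c$, so the Cauchy--Schwarz inequality gives
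\begin{equation}\label{coord}
|p_i|=|p^T(e_i-\one/n)|\leq c\|p\|\qquad\text{for }p\perp\one.
\end{equation}

Fix a solution of (\ref{sys}). The inflow to agent $i$ and the integral of the density along bar $i$ are
$$
d_i(t)=v\int_{b_{i-1}(vt+\epsilon,t)}^{b_i(vt+\epsilon,t)}\rho(x,vt+\epsilon)\,dx,
\qquad
a_i(t)=\int_{vt}^{vt+\epsilon}\rho(x_i(t),y)\,dy\geq\underline{\rho}\epsilon.
$$
The matrix $L(t)=\kappa\sum_{i=1}^{n-1}a_i(t)(e_{i+1}-e_i)(e_{i+1}-e_i)^T$ is continuous in $t$ and symmetric. By the definition of $\gamma$,
\begin{equation}\label{gap}
L\one=0,\qquad p^TLp\geq\gamma\|p\|^2\quad\text{for }p\perp\one.
\end{equation}
We first record the balance of workload, which for the interior agents is also computed in \cite{zhai17}.

\begin{lemma}\label{balance}
Under Assumption \ref{as:rho}, $\dot{m}=d-Lm$.
\end{lemma}

\begin{proof}
Put $F(x,y)=\int_{g_a(y)}^x\rho(s,y)\,ds$. For $1\leq i\leq n-1$,
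$$
m_1+\dots+m_i=\int_0^{vt}F(x_i(y/v),y)\,dy+\int_{vt}^{vt+\epsilon}F(x_i(t),y)\,dy.
$$
On differentiating, the two terms at $y=vt$ cancel and leave $d_1+\dots+d_i+a_iu_i$. For $i=n$ the derivative is $d_1+\dots+d_n$, since the wall is fixed. Taking differences gives $\dot{m}_i=d_i+a_iu_i-a_{i-1}u_{i-1}$, with the convention $a_0u_0=a_nu_n=0$. By (\ref{sys}), this is the claim.
\end{proof}

\begin{theorem}\label{thm:iss}
Under Assumption \ref{as:rho}, for $0\leq t_0\leq t\leq T_p$,
\begin{equation}\label{main}
\|z(t)\|\leq e^{-\gamma(t-t_0)}\|z(t_0)\|+c\int_{t_0}^te^{-\gamma(t-\tau)}\|d(\tau)\|_1\,d\tau.
\end{equation}
System (\ref{sys}) is input-to-state stable with respect to the inflow $d$, and also with respect to the control $u$.
\end{theorem}

\begin{proof}
Solve the linear equation $\dot{p}(\tau)=L(\tau)p(\tau)$ backward from $p(t)=z(t)$. By (\ref{gap}), $p$ stays orthogonal to $\one$ and $e^{-2\gamma\tau}\|p(\tau)\|^2$ is nondecreasing. Hence
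\begin{equation}\label{decay}
\|p(\tau)\|\leq e^{-\gamma(t-\tau)}\|z(t)\|,\qquad t_0\leq\tau\leq t.
\end{equation}
Since $L$ is symmetric, the transfers between agents cancel in the weighted workload $p^Tm=p^Tz$:
\begin{equation}\label{identity}
\frac{d}{d\tau}\,p^Tm=(Lp)^Tm+p^T(d-Lm)=p^Td.
\end{equation}
Integrating and using (\ref{coord}), we get
$$
\|z(t)\|^2=p(t_0)^Tz(t_0)+\int_{t_0}^tp^Td\;d\tau
\leq\|p(t_0)\|\,\|z(t_0)\|+c\int_{t_0}^t\|p\|\,\|d\|_1\,d\tau.
$$
Insert (\ref{decay}) and cancel $\|z(t)\|$. This proves (\ref{main}), which is trivial if $z(t)=0$.

Now take $\beta(r,s)=re^{-\gamma s}$. Since $\|d\|_1\leq\sqrt{n}\|d\|$, inequality (\ref{main}) gives stability with respect to $d$, with $\alpha(r)=\sqrt{n-1}\,r/\gamma$. The definition of $\lambda$ gives $\|u\|^2\geq\kappa^2\lambda\|z\|^2$, hence stability with respect to $u$, with $\alpha(r)=r/(\kappa\sqrt{\lambda})$.
\end{proof}

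To state the time bound in the form used in \cite{zhai17}, let $\lambda_{min}$ be any number in $(0,n\lambda]$; see Remark \ref{rem:const}. Put $\xi=\kappa\underline{\rho}\epsilon\lambda_{min}/n$ and
$$
\zeta(t)=c\bar{\rho}\Big(2v\epsilon\max\{|g_a'(vt+\epsilon)|,|g_b'(vt+\epsilon)|\}+W(vt+\epsilon)\Big).
$$
For an integer $q\geq1$ and a multiplier $\theta\geq0$, let $I_j=[(j-1)T_p/q,\,jT_p/q]$ and
$$
B_q(\theta)=\frac{c}{\sigma}\left(\sqrt{H(0)}\,e^{-\xi T_p/2}
+\theta\,\frac{T_p}{2q}\sum_{j=1}^qe^{-\xi(q-j)T_p/(2q)}\max_{I_j}\zeta\right).
$$
Theorem 3.2 of \cite{zhai17} asserts that $\Delta T\leq B_q(1)$.

\begin{theorem}\label{thm:time}
Under Assumptions \ref{as:rho} and \ref{as:run}, for every $v>0$ and every integer $q\geq1$,
\begin{equation}\label{time}
\Delta T\leq\frac{c}{\sigma}\left(\sqrt{H(0)}\,e^{-\gamma T_p}
+c\bar{\rho}v\int_0^{T_p}e^{-\gamma(T_p-\tau)}W(v\tau+\epsilon)\,d\tau\right)\leq B_q(2v).
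\end{equation}
In particular, $\Delta T\leq B_q(1)$ whenever $v\leq1/2$.
\end{theorem}

\begin{proof}
By (\ref{dT}) and (\ref{coord}), $\sigma\Delta T\leq c\|z(T_p)\|$. The bars are ordered, so all $d_i$ are nonnegative and $\|d(\tau)\|_1=\sum_id_i(\tau)\leq\bar{\rho}vW(v\tau+\epsilon)$. Thus (\ref{main}) gives the first inequality. For the second, use $\gamma\geq\xi\geq\xi/2$ and $c\bar{\rho}W(v\tau+\epsilon)\leq\zeta(\tau)$, and note that $T_p-\tau\geq(q-j)T_p/q$ on $I_j$, an interval of length $T_p/q$.
\end{proof}

\begin{remark}
Identity (\ref{identity}) replaces the term-by-term estimate of $\dot{H}$ in \cite{zhai17}. The decay is obtained from an equation with no forcing term, so the nonlinear comparison argument of Lemma 3.4 there disappears, together with the need to differentiate $\sqrt{H}$ near its zeros. The single line (\ref{coord}) does the work of both the variance estimate (Lemma 3.2) and the Lagrange multiplier calculation (Lemma 3.3). Of the eigenvalue estimate (Lemma 3.1), only $\lambda>0$ is needed. No change of coordinates or transition matrix is introduced. The inequality between $\|u\|$ and $\|z\|$ does occur in \cite{zhai17} as an intermediate step; we only observe that it already settles stability with respect to $u$.
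\end{remark}

\begin{remark}\label{rem:const}
In \cite{zhai17}, $\lambda_{min}$ is the least eigenvalue of a matrix that is not displayed. It enters only through the inequality $(\lambda_{min}/n)\|p\|^2\leq\sum_i(p_{i+1}-p_i)^2$ for $p\perp\one$. That inequality is equivalent to $\lambda_{min}\leq n\lambda$, so Theorem \ref{thm:time} covers every admissible value.
\end{remark}

\begin{remark}
The factor $2v$ multiplies the inflow term in equation (9) of \cite{zhai17} and is lost in passing to inequality (10) there. The terms of $\zeta$ containing $g_a'$ and $g_b'$ come from treating the two walls as moving bars. Lemma \ref{balance} shows that they are unnecessary, and we keep them in $B_q$ only for comparison.
\end{remark}

\section{Numerical Example}\label{sec:ex}

The following example, which can be checked by hand, shows that the multiplier in Theorem \ref{thm:time} is forced by the model.

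\begin{prop}\label{prop}
Let $n\geq2$, $v>0$ and $0\leq\theta<2v$. There is an instance satisfying Assumptions \ref{as:rho} and \ref{as:run} in which $\Delta T>B_q(\theta)$ for every $q\geq1$ and every $\lambda_{min}>0$. In particular, for each $v>1/2$ the bound $\Delta T\leq B_q(1)$ can fail.
\end{prop}

\begin{proof}
Let $0<\delta<1/n$ and choose
$$
\Omega=[0,1]^2,\quad\rho=\underline{\rho}=\bar{\rho}=1,\quad\epsilon=\delta,\quad x_i(0)=i\delta,\quad\kappa=\sigma=\delta v/3.
$$
All $n$ gaps between consecutive bars and walls start with width at least $\delta$. Until some gap closes, the workloads lie in $[0,1]$, so $|u_i|\leq\kappa$ and each bar moves by at most $\kappa T_p<\delta/3$. Every gap therefore stays wider than $\delta/3$, and none closes. It follows that $m_i(t)\geq(\delta/3)(vt+\delta)>\sigma t$, so Assumption \ref{as:run} holds.

The last bar stays to the left of $x=n\delta$. Hence $m_n(T_p)\geq1-n\delta$, and
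\begin{equation}\label{lower}
\sigma\Delta T\geq1-n\delta-\frac1n=c^2-n\delta.
\end{equation}
On the other hand, $z(0)=\sum_im_i(0)(e_i-\one/n)$ has norm at most $c\delta$, while $\zeta=c$ and $T_p<1/v$. Bounding each exponential by $1$ gives
\begin{equation}\label{upper}
\sigma B_q(\theta)\leq c^2\Big(\delta+\frac{\theta}{2v}\Big).
\end{equation}
For small $\delta$, the right side of (\ref{upper}) is less than that of (\ref{lower}).
\end{proof}

For concreteness take $n=5$, $v=8$ and $\epsilon=\delta=0.01$, the team size, speed and bar length of the simulation in \cite{zhai17}. In our instance (\ref{lower}) gives $\sigma\Delta T\geq0.75$, whereas (\ref{upper}) gives $\sigma B_q(1)\leq0.058$. The first bound in (\ref{time}) gives $\sigma\Delta T\leq c^2(\delta+vT_p)=0.8$, which is nearly attained.

\section{Conclusions}\label{sec:con}

Weighting the workloads by a backward solution of the adjoint equation reduces the analysis of the algorithm to the identity (\ref{identity}). For continuous positive densities this yields input-to-state stability during the partition. When the bars remain ordered and sweeping lags the partition, it also yields the time bound of \cite{zhai17} with the necessary multiplier $2v$. We have neither used nor re-examined the separate collision criterion of \cite{zhai17}. Since that criterion also depends on $\zeta$, it would be worth revisiting.

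\end{document}
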